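# Non-Iterative Fast Manifolds for Input-Constrained Uncertain Nonlinear Systems: A Three-Term Stability Criterion for Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies manifolds $s=\phi_1(z_1)+\dots+\phi_n(z_n)$, where the $\phi_i$ are arbitrary odd increasing functions whose growth lies between two fixed powers. The plant is a strict-feedback chain whose unknown time-varying gains range over $[1,\kappa]$. Let $\psi_i=\phi_i^{-1}$, and let $\gamma_*$ be the infimum of the ratios $\psi_{k-1}\psi_{k+1}/\psi_k^2$. Motion on the manifold is globally asymptotically stable if $\gamma_*\ge C_0\kappa$. If $\kappa\ge\kappa_0$ and $\gamma_*\le\kappa/\kappa_0$, some motion oscillates forever. The constants $C_0$ and $\kappa_0$ depend on the two powers but not on the order.

The criterion determines exactly which functions $\phi_i$ can be weighted to tolerate every gain range. It also gives fixed-time manifolds of every order with closed-form gains and settling times. When the unmatched terms are sufficiently small, the matched drift is bounded, and the actuator has a positive margin over that drift, it gives global preset or flexible accuracy under unknown input constraints. In fully actuated error coordinates, with bounded gain and limits, this extends to output feedback.

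## 1 Introduction

### 1.1 Motivation

Manifold constraint control raises three questions: how to construct the manifold, how to test it, and how much it asks of the actuator.

#### 1.1.1 Manifold construction

Mu, Hua, Li, Chen and Wei [1] obtain preset accuracy by confining the errors to a tube around a nonlinear manifold. Fast manifolds and feedbacks of high order are available in three main forms.

$\mathcal{D}esign$ 1: Iterative designs use $s_i=\dot s_{i-1}-h_{i-1}(s_{i-1})$ or a related recursion [1]–[3]. The functions $h_i$ can be chosen freely, but they are differentiated repeatedly. For this reason, the conclusion of [1] asks for a nonlinear fast manifold that needs no iteration.

$\mathcal{D}esign$ 2: Homogeneous designs avoid this differentiation. A sum of powers works with Hurwitz gains when the exponents obey a specific recursion and are close enough to one [4], [5]. For exponents far from one, and for designs homogeneous in the bi-limit, suitable gains are selected recursively [6]–[8].

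$\mathcal{D}esign$ 3: Implicit Lyapunov designs give constructive gains but solve a scalar equation online [9].

These methods produce particular manifolds. They do not say which sums $\sum_i\phi_i(z_i)$ are usable.

#### 1.1.2 Stability tests

$\mathcal{T}est$ 1: For a linear manifold $\sum_i k_iz_i$ with positive coefficients, the ratios $k_i^2/(k_{i-1}k_{i+1})$ give tests whose thresholds do not depend on the order. Ratios of at least $4$ imply real negative roots [10], and ratios above $1.47$ imply the Hurwitz property [11].

$\mathcal{T}est$ 2: Recursive Lyapunov constructions produce stabilizing linear gains for chains with uncertain coefficients [12].

Neither test covers terms with zero or infinite slope, which finite-time manifolds require. This paper extends the ratios of $\mathcal{T}est$ 1 to such terms.

#### 1.1.3 Input constraints

Saturated linear feedback cannot globally stabilize three or more integrators [13]. Nested saturations [14] and sums of saturated states [15] can. Prescribed performance and funnel controllers [16], [17] usually respond to saturation by relaxing the constraint [1], [18], [19]. In [1], the constrained plant is assumed to be input-to-state stable (ISS) or practically so. That assumption does not determine the actuator capacity needed for recovery.

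### 1.2 Contributions

The results concern functions $\phi_i$ whose growth lies between two fixed powers. Homogeneity and differentiability are not assumed.

1) A three-term criterion is proved for separable manifolds.
   - **Sufficiency:** The inequality $\gamma_*\ge C_0\kappa$ gives global stability, an accuracy bound for the tube, and a convergence time set by the first two terms (Theorem 1).
   - **Necessity:** For $\kappa\ge\kappa_0$, the inequality is necessary up to a constant factor (Theorem 2).
   - **Uniformity:** The constants in both directions are independent of $n$.

2) The shapes that can be weighted to tolerate every gain range are characterized (Corollary 1). For powers, the reciprocal exponents must be concave near zero and convex near infinity. For exponents in general position, concavity also decides whether the tube gives proportional accuracy near the origin when the gains are known (Theorem 6).

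3) Fixed-time manifolds with $n$ explicit terms, closed-form gains and closed-form settling times are given for every order (Corollary 2). This supplies the construction requested in [1].

4) The actuator margin is shown to enter the criterion as one more term. For plants with small unmatched terms and a bounded matched drift that the actuator dominates, this gives global accuracy bounds without an ISS assumption (Theorem 4). Output feedback follows in fully actuated error coordinates with bounded gain and limits (Theorem 5).

The sufficiency proof uses separation of time scales, as do [12], [14], [15]. The logarithmic constraint law and the differentiator are those used in [1]. To my knowledge, the two-sided criterion and the resulting classifications are new.

## 2 Problem Formulation

### 2.1 Notation

Throughout, $n\ge2$, $Z=(z_1,\dots,z_n)$, and $\lceil z\rfloor^p=|z|^p\operatorname{sign}z$. Two numbers $0<a\le1\le b$ are fixed. Differential relations hold almost everywhere.

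### 2.2 Shape functions

**Definition 1.** A **shape function** is an odd increasing homeomorphism $\phi$ of $\mathbb R$ whose inverse $\psi$ satisfies
$$\lambda^a\psi(r)\le\psi(\lambda r)\le\lambda^b\psi(r),\qquad r>0,\ \lambda\ge1.\tag{1}$$

**Remark 1.** Condition (1) is equivalent to $\lambda^{1/b}\le\phi(\lambda x)/\phi(x)\le\lambda^{1/a}$ for $x>0$ and $\lambda\ge1$. It holds for $\lceil x\rfloor^\alpha$ with $1/b\le\alpha\le1/a$. On the positive axis it is preserved by positive multiples, sums, maxima and minima.

**Definition 2.** Shape functions $\phi_1,\dots,\phi_n$ define the **separable manifold** $s=0$ and the **level** $V$ by
$$\sigma_i=\phi_i(z_i),\qquad s_k=\sum_{i\le k}\sigma_i,\qquad s=s_n,\qquad V=\max_{1\le k\le n}4^{k-1}|s_k|.\tag{2}$$

The level is positive definite and radially unbounded. Also, $|z_1|\le\psi_1(V)$ and $|\sigma_i|\le5V/4$. The controllers below evaluate only $s$.

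### 2.3 System

Consider
$$\dot z_i=g_i(Z,t)z_{i+1}+f_i(Z,t)\quad(i<n),\qquad \dot z_n=g_n(Z,t)u+f_n(Z,t).\tag{3}$$
Here $z_1$ is the tracking error, and $u$ is the actuator's response to a command $v$. The unknown functions $g_i,f_i$ are continuous in $Z$, measurable in $t$, and bounded on bounded sets of $Z$ uniformly in $t$. Solutions need not be unique, and the guarantees hold for all of them.

**Assumption 1.** $1\le g_i\le\kappa$ for $i<n$, and $g_n\ge1$.

**Assumption 2.** $|f_i|\le\frac12\psi_{i+1}(\rho+4^{-n}V)$ for $i<n$, where $\rho\ge0$ is the tube width.

**Assumption 3.** $u=v$.

**Assumption 4.** The input $u$ is $v$ clipped to $[\underline u(t),\bar u(t)]$, where the limits $\underline u<0<\bar u$ are unknown and measurable. There are constants $\bar f\ge0$ and $\delta>0$ such that, for all $Z$ and $t$,
$$|f_n|\le\bar f,\qquad g_n\bar u+f_n\ge\delta,\qquad g_n\underline u+f_n\le-\delta.$$

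**Assumption 5.** $g_i\equiv1$ and $f_i\equiv0$ for $i<n$. The functions $g_n,\underline u,\bar u$ are bounded.

**Remark 2.** System (3) covers two choices of coordinates. In the fully actuated error coordinates of [1], $z_i=z_1^{(i-1)}$, so $\kappa=1$ and Assumption 2 is automatic. Alternatively, $z_2,\dots,z_n$ may be the physical states, scaled by known lower bounds on the gains. The model is then never differentiated. Assumption 4 neither implies nor follows from ISS. It includes disturbed integrator chains.

**Definition 3.** A **sliding motion** is a continuous curve $Z(t)$ with $s\equiv0$ that solves $\dot z_i=g_i(t)z_{i+1}$, $i<n$, for some measurable $g_i(t)\in[1,\kappa]$. The manifold is **$\kappa$-stable** if every sliding motion extends to all positive times and tends to zero.

***Objective:*** Determine which separable manifolds are $\kappa$-stable, and use them to reach an accuracy $|z_1|\le\epsilon$ in the following cases.

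| Type | Feedback | Assumptions | Objective |
|---|---|---|---|
| O1 | state | 1–3 | preset accuracy |
| O2 | state | 1, 2, 4 | preset or flexible accuracy |
| O3 | output | 1, 4, 5 | preset or flexible accuracy |

## 3 Algorithm Architecture

The design has four steps.

### 3.1 Separable Manifold Design

***Step A.*** Define
$$\gamma_k(r)=\frac{\psi_{k-1}(r)\psi_{k+1}(r)}{\psi_k(r)^2}\quad(2\le k\le n-1),\qquad\gamma_*=\inf_{k,\ r>0}\gamma_k(r),$$
with $\gamma_*=\infty$ when $n=2$. Select the shape functions so that
$$\boxed{\ \gamma_*\ge\Gamma:=C_0\kappa,\qquad C_0=4\,(2^{17}b/a)^b.\ }\tag{4}$$
The **travel time** and the **actuator demand** of the manifold are
$$\Theta(r_1,r_2)=\int_{r_1}^{r_2}\frac{\psi_1(r)}{\psi_2(r)}\frac{dr}{r},\qquad D(r)=\Gamma\frac{\psi_n(r)^2}{\psi_{n-1}(r)}.\tag{5}$$
Up to a factor in $[a,b]$, $\Theta(r_1,r_2)$ is the time that the scalar law $\phi_1(z)+\phi_2(\dot z)=0$ takes to reduce $\phi_1(z)$ from $r_2$ to $r_1$. For the accuracy $\epsilon$, set
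$$\rho=4^{-n-1}\phi_1(\epsilon).\tag{6}$$

### 3.2 Manifold Constraint Control

***Step B.*** Choose a nonincreasing Lipschitz boundary $\bar\rho(t)$ with $\bar\rho(0)>|s(0)|$ and $\bar\rho(t)=\rho$ for $t\ge T_s$. For any $k_u>0$, use
$$v=-k_u\ln\frac{\bar\rho(t)+s}{\bar\rho(t)-s}.\tag{7}$$

### 3.3 Manifold Constraint Control Under Input Constraints

***Step C.*** Choose a continuous odd function $\mathcal K$ and use
$$v=-\mathcal K(s),\qquad\text{where }\mathcal K(x)\ge\bar f+\delta\text{ for }x\ge\rho/2.\tag{8}$$
Only an upper bound on $\bar f+\delta$ is needed. The longitudinal flexible law of [1], with constant boundary $\rho/2$ and a sufficiently small parameter $\rho_e$, has this form.

### 3.4 Differentiator-based Manifold Constraint Control

***Step D.*** Let $x^n+h_1x^{n-1}+\dots+h_n$ be Hurwitz. With $\hat z_{n+1}=0$, use
$$\dot{\hat z}_i=\hat z_{i+1}+h_i\mu^{-i}(z_1-\hat z_1),\qquad \hat s=\sum_i\phi_i(\hat z_i),\qquad v=-\mathcal K(\hat s).\tag{9}$$

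## 4 Separable Manifold Constraint Theorems

A **constrained motion** is a continuous curve $Z(t)$ that solves the first $n-1$ equations of (3) under Assumptions 1 and 2, and satisfies one of the following conditions.

- **(T)** $|s|\le\rho$ throughout.
- **(B)** $z_n$ is locally absolutely continuous, and $\dot z_n\operatorname{sign}s\le-D(|s|)$ whenever $|s|>\rho+4^{-n}V$.

Sliding motions satisfy (T) with $\rho=0$.

### 4.1 Lemmas

**Lemma 1.** If $\phi$ is a shape function and $|x|,|x'|\le\psi(\ell)$ with $\ell>0$, then
$$|\phi(x)-\phi(x')|\le\frac{2b}{a}\,\ell\left(\frac{|x-x'|}{2\psi(\ell)}\right)^{1/b}.$$

**Lemma 2.** Let $R>0$ and $R\ge2\cdot4^n\rho$. Suppose that $\gamma_k(r)\ge\Gamma$ for all $k$ and all $r\le2R$. Then every constrained motion with $V(t_0)\le R$ satisfies
$$V(t)\le\tfrac54R\quad(t\ge t_0),\qquad V(t)\le\tfrac34R\quad(t\ge t_0+\tau_1),$$
where $\tau_1=2\psi_1(R)/\psi_2(R/8)$.

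**Proof:** See Appendix A. ∎

### 4.2 The Three-Term Criterion

**Theorem 1 (sufficiency).** Suppose that (4) holds, and put $c_b=7\cdot11^b$.

(i) Let $R>0$, $R\ge2\cdot4^n\rho$, and $\bar R=\max\{R,V(0)\}$. Every constrained motion satisfies $V\le\frac54\bar R$ throughout, and
$$V(t)\le2R\qquad\text{for }t\ge c_b\,\Theta(R,\bar R).\tag{10}$$
In particular, the manifold is $\kappa$-stable, and the origin is uniformly globally asymptotically stable for sliding motions.

(ii) All sliding motions reach the origin in finite time if and only if $\Theta(0,1)<\infty$. They do so within a common time if and only if $\Theta(0,\infty)<\infty$, and $c_b\Theta(0,\infty)$ is then such a time.

**Proof:** See Appendix B. ∎

**Theorem 2 (necessity).** There is a constant $\kappa_0$, depending only on $a$ and $b$, with the following property. Consider any separable manifold with $n\ge3$. If $\kappa\ge\kappa_0\max\{1,\gamma_*\}$, then there is a bounded sliding motion, with piecewise constant gains, that does not tend to zero.

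**Proof:** See Appendix C. ∎

For every $\kappa\ge\kappa_0$ and every order, the two theorems give
$$\gamma_*\ge C_0\kappa\quad\Longrightarrow\quad\kappa\text{-stable}\quad\Longrightarrow\quad\gamma_*>\kappa/\kappa_0.$$

### 4.3 State Feedback

**Theorem 3.** Suppose that (4), (6) and Assumptions 1–3 hold, and that $\phi_1,\dots,\phi_n$ and $\psi_n$ are locally Lipschitz. Under (7):

(i) solutions are global, $Z$ and $v$ are bounded, and $|s|<\bar\rho(t)$;

(ii) $|z_1|\le\epsilon$ after a finite time, which is at most $T_s+c_b\Theta(\phi_1(\epsilon)/2,\infty)$ when this integral converges.

**Proof:** See Appendix D. ∎

### 4.4 State Feedback Under Input Constraints

Define the flexible width
$$\tilde\rho=\inf\{\rho'\ge\rho:\ D(r)\le\delta\ \text{ for all }r\ge\rho'\}.$$

**Theorem 4.** Let $\rho$ be given by (6), and apply (8).

(i) Suppose that (4) and Assumptions 1, 2 and 4 hold, and that $\tilde\rho<\infty$. Then every solution is global and bounded. After a finite time,
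$$V\le4^{n+1}\tilde\rho,\qquad|z_1|\le\psi_1(4^{n+1}\tilde\rho).\tag{11}$$
If $D(r)\le\delta$ for all $r\ge\rho$, the second bound is the preset accuracy $\epsilon$.

(ii) Suppose that $\kappa\ge\kappa_0$ and that $D(r)\ge C_0\kappa_0\delta$ for some $r\ge2^{1/a}\rho$. Take all $f_i=0$ and constant limits $\pm\delta$. Then there are gains $g_i(t)\in[1,\kappa]$ and a solution for which, at arbitrarily late times, $V\ge4r/5$ and $|u|=\delta$.

**Proof:** See Appendix D. ∎

**Remark 3.** The inequality $D(r)\le\delta$ reads $\gamma_n(r)\ge\Gamma$ if one sets $\psi_{n+1}\equiv\delta$. Thus the actuator margin is the last term of the same criterion.

### 4.5 Output Feedback Under Input Constraints

**Theorem 5.** Suppose that the hypotheses of Theorem 4(i) and Assumption 5 hold. There is $\bar\mu>0$, independent of the initial states, such that for $0<\mu\le\bar\mu$ every solution under (9) is global and bounded, and satisfies (11) after a finite time.

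**Proof:** See Appendix D. ∎

## 5 Admissible Shapes and Exponents

### 5.1 Uncertain Gains

**Corollary 1.** Let $n\ge3$, and fix shape functions $\phi_i$.

(i) If $\gamma_*>0$, then for every $\kappa$ there are weights $k_i>0$ that make $\sum_i k_i\phi_i(z_i)=0$ $\kappa$-stable. If $\gamma_*=0$, no weights do so for any $\kappa\ge\kappa_0$.

(ii) Suppose that $\phi_i(x)$ lies between constant multiples of $x^{\alpha_i}$ as $x\to0^+$, and of $x^{\beta_i}$ as $x\to\infty$. Then $\gamma_*>0$ exactly when
$$\frac1{\alpha_{k-1}}+\frac1{\alpha_{k+1}}\le\frac2{\alpha_k},\qquad\frac1{\beta_{k-1}}+\frac1{\beta_{k+1}}\ge\frac2{\beta_k}\qquad(2\le k\le n-1).\tag{12}$$

(iii) If the inequalities for $\alpha$ in (12) are strict, the origin is locally asymptotically stable for sliding motions, for all positive weights and every $\kappa$.

**Proof:** A weight replaces $\psi_i(r)$ by $\psi_i(r/k_i)$. The ratio of the new function to the old one lies between $k_i^{-a}$ and $k_i^{-b}$. Hence weights preserve the property $\gamma_*=0$, and Theorem 2 applies in that case. If $\gamma_*>0$, choosing $k_3,\dots,k_n$ successively small enough gives (4). This proves (i).

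Near zero, $\gamma_k(r)$ is comparable to $r^{1/\alpha_{k-1}+1/\alpha_{k+1}-2/\alpha_k}$. The same holds near infinity with $\beta$ in place of $\alpha$. Since $\gamma_k$ is positive and continuous, (ii) follows.

In case (iii), $\gamma_k(r)\to\infty$ as $r\to0$, whatever the weights. Lemma 2 then applies to all small $R$. ∎

**Remark 4.** For pure powers, $\alpha_i=\beta_i$, so (12) forces $1/\alpha_i$ to be an arithmetic progression. This is the exponent recursion of Bhat and Bernstein [4]. Their homogeneity condition is therefore necessary for a pure power manifold to tolerate large gain ranges globally.

### 5.2 Fully Actuated Error Coordinates

Theorem 2 says nothing about $\kappa=1$. The next result shows that concavity remains the relevant condition for manifold constraints in that case.

**Theorem 6.** Let $z_i=z_1^{(i-1)}$ and $\phi_i=k_i\lceil\cdot\rfloor^{\alpha_i}$, with arbitrary $k_i,\alpha_i>0$. Assume that no three of the points $(i,1/\alpha_i)$ are collinear. The following are equivalent:

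(i) the sequence $1/\alpha_i$ is concave;

(ii) there are $M,\rho_0>0$ such that, for $0<\rho\le\rho_0$, every motion with $Z(0)=0$ and $|s|\le\rho$ satisfies $V\le M\rho$.

**Proof:** See Appendix E. ∎

## 6 High-order Systems Control

Start from a scalar law $\dot z=-z\,\omega(|z|)$, where $\omega>0$ satisfies
$$\lambda^{-d_0}\le\frac{\omega(\lambda r)}{\omega(r)}\le\lambda^{d_1}\quad(r>0,\ \lambda\ge1),\qquad0\le d_0<\frac1{n-1},\quad d_1\ge0.$$
Take $a\le1-(n-1)d_0$ and $b\ge1+(n-1)d_1$, and define
$$\psi_i(r)=\Gamma^{(i-1)(i-2)/2}\,r\,\omega(r)^{i-1}.\tag{13}$$
Then (1) holds, and direct substitution gives
$$\gamma_k\equiv\Gamma,\qquad\Theta(r_1,r_2)=\int_{r_1}^{r_2}\frac{dr}{r\,\omega(r)},\qquad D(r)=\Gamma^{n(n-1)/2}\,r\,\omega(r)^n.\tag{14}$$
Thus (13) carries the scalar law to order $n$ without differentiating it. Below, $\omega_0>0$ is a design parameter and
$$x_i=\frac{|z_i|}{\Gamma^{(i-1)(i-2)/2}\,\omega_0^{\,i-1}}.$$

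### 6.1 Non-Iterative Fixed-time Control

Take $\omega=\omega_0\max\{r^{-d_0},r^{1/(2n)}\}$ with $d_0\in\{0,\frac1{2n}\}$, and take $(a,b)=(\frac12,\frac32)$. Then $\Gamma$ is independent of $n$, and
$$s=\sum_{i=1}^n\operatorname{sign}(z_i)\min\Big\{x_i^{1/(1-(i-1)d_0)},\ x_i^{2n/(2n+i-1)}\Big\}.\tag{15}$$

**Corollary 2.** Let Assumptions 1 and 3 hold.

(i) Let $d_0=1/(2n)$ and all $f_i=0$. The continuous feedback $v=-D(|s|)\operatorname{sign}s$ stabilizes the origin and brings every solution to it within time $1024n/\omega_0$.

(ii) Let $d_0=0$, $0<\epsilon\le2$, and $\rho=4^{-n-1}\epsilon$. Suppose that $|f_i|\le\rho\,\omega_0^i/2$ for $i<n$. No growth condition is imposed on $f_n$ or $g_n$. Under (7), $Z$ and $v$ are bounded, and
$$|z_1(t)|\le\epsilon\qquad\text{for }t\ge T_s+\frac{256\,(2n+\ln(2/\epsilon))}{\omega_0}.$$

**Proof:** Here $c_b<256$. In (i), condition (B) holds with $\rho=0$, and $\Theta(0,\infty)=4n/\omega_0$. Let $R\to0$ in Theorem 1(i).

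In (ii), every $\phi_i$ and $\psi_i$ is locally Lipschitz. Assumption 2 holds because $\psi_{i+1}(\rho)\ge\rho\,\omega_0^i$. Apply Theorem 3 with $\Theta(\epsilon/2,\infty)=(2n+\ln(2/\epsilon))/\omega_0$. ∎

### 6.2 One Manifold for Every Actuator Margin

Take $\omega=\omega_0\min\{1,r^{-2/(2n-1)}\}$ and $(a,b)=(\frac1{2n-1},1)$. Then
$$s=\sum_{i=1}^n\operatorname{sign}(z_i)\max\Big\{x_i,\ x_i^{(2n-1)/(2n+1-2i)}\Big\}.\tag{16}$$
Put $D_0=\Gamma^{n(n-1)/2}\omega_0^n$ and $\rho=4^{-n-1}\epsilon$. Choose a continuous odd $\mathcal K$ with $\mathcal K(x)\ge\bar f+D_0$ for $x\ge\rho/2$. This design does not use $\delta$.

**Corollary 3.** Under Assumptions 1, 2 and 4, every solution with $v=-\mathcal K(s)$ is bounded, whatever the margin $\delta>0$. After a finite time,
$$|z_1|\le\begin{cases}\epsilon,&\delta\ge D_0,\\[2pt]\max\{\epsilon,\ 4^{n+1}(D_0/\delta)^{2n-1}\},&\delta<D_0.\end{cases}$$
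Under Assumption 5, the same holds for (9) with sufficiently small $\mu$.

**Proof:** By (14), $D(r)=D_0\min\{r,r^{-1/(2n-1)}\}$. Apply Theorems 4(i) and 5 with the margin $\min\{\delta,D_0\}$. ∎

**Remark 5.** The choice $\omega=\omega_0r^{-1/n}$ makes the demand constant. It gives the switching function $\sum_i\operatorname{sign}(z_i)\,x_i^{n/(n+1-i)}$ of Ding, Levant and Li [6], here with closed-form gains for every order.

## 7 Conclusion

### 7.1 Characteristics of the Method

(i) For $\kappa\ge\kappa_0$, the single number $\gamma_*$ decides the stability of a separable manifold, up to factors independent of the order.

(ii) Under (4), the first two terms determine the convergence time, and the last two determine the actuator demand.

(iii) The manifolds (15) and (16) require $O(n)$ scalar function evaluations and no derivatives of the feedback functions.

### 7.2 Extensions of the Method

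(i) The constant $C_0$ is conservative, and the resulting gains are guarantees rather than tuning recommendations. Their growth $\exp(cn^2)$ cannot be removed when $\kappa>\kappa_0$, because Theorem 2 forces
$$\frac{\psi_n}{\psi_1}\ge\Big(\frac{\kappa}{\kappa_0}\Big)^{(n-1)(n-2)/2}\Big(\frac{\psi_2}{\psi_1}\Big)^{n-1}.$$

(ii) An exact stability test for $\kappa<\kappa_0$ is not obtained here. Theorem 6 also leaves open the exponents that are not in general position.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Rescale so that $\ell=\psi(\ell)=1$. By Remark 1, $\phi$ is locally Lipschitz on $(0,1]$, with $\phi(x)\le x^{1/b}$ and
$$\phi'(x)\le\frac{\phi(x)}{ax}\le\frac{x^{1/b-1}}{a}.$$
The integral of $|x|^{1/b-1}/a$ over an interval of length $h$ is largest when the interval is centered at zero. Its value is then $(2b/a)(h/2)^{1/b}$. ∎

**Lemma 2.** Put $\Lambda=2^{17}b/a$, so that $\Gamma=4\kappa\Lambda^b$. Define
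$$\ell_k=4^{1-k}R,\qquad X_k=\psi_k(8\ell_k),\qquad T_k=X_k/X_{k+1}\quad(k<n).$$
For $2\le k<n$, condition (1) and the inequality $\gamma_k(8\ell_k)\ge\Gamma$ give
$$\frac{T_k}{T_{k-1}}=\frac{\psi_k(8\ell_k)^2}{\psi_{k-1}(32\ell_k)\,\psi_{k+1}(2\ell_k)}\le\frac{4^b}{\Gamma}\le\Big(\frac4\Lambda\Big)^b.\tag{17}$$
For $2\le k\le n$, set
$$\tau_k=4\cdot256^b\,T_{k-1}/\Gamma=(256/\Lambda)^b\,T_{k-1}/\kappa.$$
These times decrease with $k$, and
$$\tau_2\le\frac{a\,\psi_1(R)}{64\,\kappa\,\psi_2(2R)}<\tau_1.\tag{18}$$

Work on an interval starting at $t_0$ on which $V\le\frac32R$. There $|s_k|\le\frac32\ell_k$, so $|\sigma_k|\le8\ell_k$ and $|z_k|\le X_k$. Also,
$$\rho+4^{-n}V\le\tfrac18\ell_n+\tfrac38\ell_n=\tfrac12\ell_n.$$
Hence $|f_i|\le\frac12\psi_{i+1}(\ell_{i+1}/2)$ and $|\dot z_i|\le2\kappa X_{i+1}$ for $i<n$.

*Excursions are short.* Call an interval on which $s_k>\ell_k/2$ a $k$-excursion. Negative excursions are treated symmetrically. If $k<n$, then during a $k$-excursion
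$$\sigma_{k+1}=s_{k+1}-s_k\le-\tfrac12\ell_{k+1},$$
and therefore
$$\dot z_k\le-\tfrac12\psi_{k+1}(\ell_{k+1}/2)\le-\tfrac12\,16^{-b}X_{k+1}.\tag{19}$$
For $k=1$, this shows that $|s_1|\le R$ throughout, and that $|s_1|\le R/2$ from time $t_0+\tau_1$ on. For $2\le k<n$, it shows that an excursion lasts at most $4\cdot16^bT_k\le\tau_k$.

Under (T) there are no $n$-excursions. Under (B), during an $n$-excursion,
$$\dot z_n\le-D(s)\le-\Gamma\,256^{-b}X_n^2/X_{n-1},$$
so it lasts at most $\tau_n$. In every case, $\sigma_k$ decreases during a $k$-excursion.

*Earlier terms hardly move.* Let $i<k$. By Lemma 1 and (17), over a time at most $\tau_k$ the term $\sigma_i$ changes by at most
$$\frac{16b}{a}\,\ell_i\Big(\frac{\kappa\tau_k}{T_i}\Big)^{1/b}\le\frac{16b}{a}\,4^{k-i}\ell_k\,\frac{256}{\Lambda}\Big(\frac4\Lambda\Big)^{k-1-i}=\frac{\ell_k}{8}\Big(\frac{16}{\Lambda}\Big)^{k-1-i}.$$
Summing over $i<k$ shows that $s_k$ rises by less than $\ell_k/4$ during a $k$-excursion.

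*Conclusion.* A maximal excursion starts either at $t_0$, where $s_k\le\ell_k$, or at a time when $s_k=\ell_k/2$. Thus, for $k\ge2$,
$$|s_k(t)|\le\tfrac54\ell_k\quad(t\ge t_0),\qquad|s_k(t)|\le\tfrac34\ell_k\quad(t>t_0+\tau_k).\tag{20}$$
So $V\le\frac54R$ on the interval considered. By continuity, $V$ never reaches $\frac32R$, and the estimates hold along the whole motion. The second assertion follows from (18), (20) and the estimate for $s_1$. ∎

## Appendix B: Proof of Theorem 1

(i) Lemma 2 at level $\bar R$ gives the first bound. Put $R_j=(3/4)^j\bar R$. For $r\in[R_{j+1},R_j]$, condition (1) gives
$$\frac{2\psi_1(R_j)}{\psi_2(R_j/8)}\le2\Big(\frac{32}{3}\Big)^b\frac{\psi_1(r)}{\psi_2(r)}.$$
Since $2/\ln(4/3)<7$, Lemma 2 reduces the bound on $V$ from $R_j$ to $R_{j+1}$ within time $c_b\Theta(R_{j+1},R_j)$.

Let $J$ be the last index with $R_J\ge R$. The bound $V\le R_J<4R/3$ is reached within time $c_b\Theta(R,\bar R)$. Afterwards $V\le\frac54R_J<2R$. When $\rho=0$, the number $R>0$ is arbitrary, which proves the stability statements.

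(ii) Letting $R\to0$ in (10) proves sufficiency. For necessity, start a sliding motion with $s_1=R$ and $s_k=0$ for $k\ge2$. Then $V=s_1=R$, and Lemma 2 gives $|\dot z_1|\le\kappa\psi_2(2R)$. The time for $s_1$ to fall to $3R/4$ is therefore at least
$$\frac{(1-(3/4)^a)\,\psi_1(R)}{\kappa\psi_2(2R)}\ge\frac{a\,\psi_1(R)}{4\kappa\psi_2(2R)}.\tag{21}$$
This exceeds $\tau_2$ by (18). By (20), $V=s_1=3R/4$ when $s_1$ first reaches that value, so the argument repeats.

By (1), the right side of (21) is at least $c\,\Theta(3R/4,R)$ for some $c=c(a,b,\kappa)>0$. This motion thus needs time at least $c\,\Theta(0,R)$ to reach the origin. Both necessity statements follow. ∎

## Appendix C: Proof of Theorem 2

The gains will be chosen so that sign changes travel down the chain forever. The constants $\eta,M,K,\Gamma',H$ are fixed below in this order, with $H\ge K\ge1$ and $\Gamma'\ge1$. They depend only on $a$ and $b$, as does the generic constant $C$. Set $\kappa_0=2\Gamma'KH$.

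***Step 1: Normalization.*** Put $\bar\gamma=\max\{\Gamma',2\gamma_*\}$, so that $\bar\gamma KH\le\kappa$. Let $k$ be the largest index for which $\gamma_k(r)<\bar\gamma$ at some $r$, and fix such an $r$.

Write $g_i=\bar g_i\tilde g_i$, where $\bar g_{k-1}=\bar\gamma K$ and $\bar g_i=K$ otherwise. Every choice $\tilde g_i\in[1/K,H]$ gives $g_i\in[1,\kappa]$. Multiply $z_j$ and $\psi_j$ by $\bar g_1\cdots\bar g_{j-1}$. This preserves (1) and all the $\sigma_j$, replaces the gains by $\tilde g_i$, and multiplies $\gamma_j$ by $\bar g_j/\bar g_{j-1}$.

After dropping the tildes, the gains may be chosen in $[1/K,H]$, and
$$\gamma_k(r)\le1,\qquad\gamma_j\ge\Gamma'\ \text{ on }(0,\infty)\text{ for }k<j<n.\tag{22}$$

***Step 2: Amplitudes.*** By (22), the point $(k,\ln\psi_k(r))$ is not a vertex of the lower convex hull of the points $(j,\ln\psi_j(r))$. Hence there are $A,\nu>0$ and indices $p<k<q$ such that
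$$A\nu^j\le\psi_j(r)\ \text{ for all }j,\qquad\text{with equality at }j=p,q.$$
Put $m=q-1>p$ and $\beta=2^{-1/a}$. Choose $\eta<1/2$ with $3\sum_{e\ge1}(2\eta^e)^{1/b}\le\beta/4$. Define
$$y_j=\frac{z_j}{A\nu^j\eta^{e_j}},\quad e_j=\min\{|j-p|,\,q-j\}\quad(j\le q),\qquad\ell_j=4^{q-j}\,\frac{\beta r}{8}\quad(j\ge q).$$
Consider the bounded region
$$|y_j|\le2\quad(j\le m),\qquad|s_j|\le\tfrac32\ell_j\quad(j\ge q).\tag{23}$$

In this region, $|\sigma_p|\le r/\beta$, and $|\sigma_j|\le(2\eta^{e_j})^{1/b}r$ for the other $j\le m$. Each positive value of $e_j$ occurs at most three times. Hence $|s_m-\sigma_p|\le\beta r/4$. Also, $|s_q|\le\beta r/4$.

If $\pm y_p\ge\frac12$, then $\pm\sigma_p\ge\beta r$. Since $\sigma_q=s_q-s_m$, it follows that
$$|y_q|\le M:=(1+1/\beta)^b,\qquad\pm y_p\ge\tfrac12\ \Longrightarrow\ \mp y_q\ge(\beta/2)^b.\tag{24}$$

***Step 3: The gains $g_1,\dots,g_m$.*** In the time variable $\theta=\nu t$,
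$$\frac{dy_j}{d\theta}=g_jc_jy_{j+1},\qquad c_j\in[\eta,1/\eta]\quad(j\le m).$$
Take $K\ge\max\{36\eta^{-1}(2/\beta)^b,\ 4M/\eta\}$. With $N=m-p$, put
$$h=\frac{\frac12+2\lfloor N/4\rfloor}{N}\in\Big[\frac16,\frac58\Big].$$
For each integer $l$, give the variable $y_j$ the window
$$W_{j,l}=(m-j)h+l+\big[0,\tfrac1{12}\big].$$
When $W_{j,l}$ opens, use $g_j=K$ until $y_j=(-1)^l$. Call this a flip. At all other times use $g_j=1/K$. At $\theta=0$, initialize each $y_j$ at the target of its most recently opened window, and regard that flip as complete.

As long as (23) holds, every flip is completed within its window. The proof is by induction over the opening times. Between flips, $y_j$ drifts by at most $M/(\eta K)\le\frac14$. It therefore keeps its sign and has modulus in $[\frac34,\frac54]$.

- For $j<m$, the window $W_{j,l}$ lies after $W_{j+1,l}$ and before $W_{j+1,l+1}$. Hence $(-1)^ly_{j+1}\ge\frac34$ on it.
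- For $j=m$, recall that $(m-p)h\equiv\frac12\pmod2$. Hence $(-1)^{l-1}y_p\ge\frac34$ on $W_{m,l}$, and (24) gives $(-1)^ly_q\ge(\beta/2)^b$.

In both cases $y_j$ moves toward its target with speed at least $36$. The distance is less than $3$, so the flip ends within the window. In particular, $|y_j|\le\frac54$ for $j\le m$.

***Step 4: The remaining gains.*** If $q=n$, then $s_q=0$ and nothing more is needed. Otherwise, set $g_j=H$ for $q\le j<n$, and initialize $s_j=0$ for $j\ge q$.

For $j\ge q$, let $X_j=\psi_j(8\ell_j)$ and $T_j=X_j/X_{j+1}$. Put $\vartheta=4(\Gamma')^{-1/b}$. The calculation (17), together with (22) and $\psi_{q+1}(r)/\psi_q(r)\ge\nu$, gives
$$T_j\le\vartheta^{b(j-i)}T_i\quad(q\le i\le j<n),\qquad T_q\le C/\nu.$$
In the region (23), $|\sigma_j|\le C\ell_j$ and $|z_j|\le CX_j$ for $j\ge q$. As in (19), while $s_j>\ell_j/2$ the variable $z_j$ decreases with speed at least $16^{-b}HX_{j+1}$. Such an excursion lasts at most $CT_j/H$.

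During that time, Lemma 1 bounds the change of $\sigma_i$, for $q\le i<j$, by
$$C\ell_i\,(T_j/T_i)^{1/b}\le C(4\vartheta)^{j-i}\ell_j.$$
Each $y_i$ with $i\le m$ changes by at most $CK\nu T_j/H$. The bounds on $|\sigma_1|,\dots,|\sigma_m|$ from Step 2 sum to at most $Cr$. By Lemma 1, $s_m$ therefore changes by at most
$$Cr\,(K\nu T_j/H)^{1/b}\le C(K/H)^{1/b}(4\vartheta)^{j-q}\ell_j.$$
Choose $\Gamma'$, and then $H$, so large that these changes total less than $\ell_j/4$. The sum is geometric, so the choice is independent of $n$. Negative excursions are symmetric. Hence $|s_j|\le\frac34\ell_j$ for $j\ge q$.

***Step 5: Conclusion.*** On the manifold, $z_n$ is a continuous function of the other variables. A solution therefore exists between gain switches by Peano's theorem. Only finitely many switches occur in bounded time.

Steps 3 and 4 keep the motion strictly inside (23), so it is global and bounded. At the end of each flip of $y_p$, we have $|\sigma_p|=r$ and hence $V\ge4r/5$. The motion does not tend to zero. ∎

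## Appendix D: Proofs of Theorems 3–5

**Theorem 3.** On its maximal interval, a solution satisfies $|s|<\bar\rho(t)\le\bar\rho(0)$. Theorem 1(i), with $\bar\rho(0)$ in place of $\rho$, shows that $Z$ is bounded.

Hence some $L\ge1$ bounds $|\dot s_{n-1}|$, $|\dot{\bar\rho}|$ and $|f_n|$, and is a Lipschitz constant of $\psi_n$ on the relevant range. If $\bar\rho-s$ is below a sufficiently small positive constant, then (7) gives $\dot z_n\le-3L^2$. In that case
$$\tfrac{d}{dt}(\bar\rho-s)\ge-2L+3L>0.$$
The same argument applies to $\bar\rho+s$. Thus $s$ stays a positive distance from both boundaries, $v$ is bounded, and the solution is global.

From time $T_s$ on, (T) holds. Theorem 1(i) with $R=2\cdot4^n\rho=\phi_1(\epsilon)/2$ gives (ii). ∎

**Theorem 4.** (i) If $s\ge\rho/2$, then either $u=\underline u$ or $u=v\le-(\bar f+\delta)$. In both cases $\dot z_n\le-\delta$. The case $s\le-\rho/2$ is symmetric. Thus (B) and Assumption 2 hold with $\tilde\rho$ in place of $\rho$. Apply Theorem 1(i) with $R=2\cdot4^n\tilde\rho$.

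(ii) Set $z_{n+1}=u$ and $\psi_{n+1}\equiv\delta$. The hypothesis says that $\gamma_n(r)\le\kappa/\kappa_0$. Repeat Steps 1–3 of Appendix C with $k=n$ and $\bar\gamma=\kappa/\kappa_0$. Then $q=n+1$ and $m=n$, and only the first condition in (23) is present.

Clearly $|y_q|\le1$. If $\pm y_p\ge\frac12$, then $\pm s\ge3\beta r/4\ge\rho/2$, so $\mp y_q=1$. Thus (24) holds, and Step 3 applies without change. At the end of every flip of $y_p$, we have $V\ge4r/5$ and $|u|=\delta$. ∎

**Theorem 5.** Assumptions 4 and 5 give a bound $|\dot z_n|\le L$ that is independent of the solution. In particular, solutions are global.

The scaled errors $\zeta_i=(\hat z_i-z_i)/\mu^{n-i}$ satisfy
$$\mu\dot\zeta=A_0\zeta-\mu\,(0,\dots,0,\dot z_n)^T$$
with a fixed Hurwitz matrix $A_0$. For $\mu\le1$, it follows that $|\hat z_i-z_i|\le c\mu L$ after a finite time, where $c$ depends only on $A_0$.

Fix $\chi\in(0,1-2^{-a}]$ with $8n(b/a)\chi^{1/b}\le4^{-n}$. Choose $\bar\mu\le1$ with $c\bar\mu L\le\chi\min_i\psi_i(\rho)$, and put $\ell=4\max\{V,\rho\}$. Then $|z_i|\le2^{-a}\psi_i(\ell)$ and, after the transient, $|\hat z_i-z_i|\le\chi\psi_i(\ell)$. Lemma 1 gives
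$$|\hat s-s|\le4^{-n}\max\{V,\rho\}\le\rho/2+4^{-n}V.$$
Whenever $|s|>\tilde\rho+4^{-n}V$, the estimate $\hat s$ therefore has the sign of $s$ and modulus at least $\rho/2$. As in the proof of Theorem 4(i), condition (B) holds after the transient. Theorem 1(i) completes the proof. ∎

## Appendix E: Proof of Theorem 6

Put $w_i=1/\alpha_i$, and choose $a,b$ so that every $w_i$ lies in $[a,b]$.

If $w$ is concave, general position makes it strictly concave. Then $\gamma_k(r)\to\infty$ as $r\to0$. Lemma 2 with $R=2\cdot4^n\rho$ gives (ii) for small $\rho$.

Suppose that $w$ is not concave. Its upper concave hull then has an edge with endpoints $p<q$ and $m=q-p\ge2$. By general position, the line $c_0+c_1j$ through this edge lies strictly above $w_j$ for $j\ne p,q$.

*The two-term equation has unbounded response.* Choose smooth functions $F_0<F_1$ with $F_0(0)<0<F_1(0)$ and
$$|\phi_p(\xi)+\phi_q(F_j(\xi))|<\tfrac12\qquad(j=0,1).$$
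Consider the solutions of $\xi^{(m)}\in[F_0(\xi),F_1(\xi)]$ that start from rest. Suppose that $\xi$ is uniformly bounded over all of them. Then $\xi^{(m)}$ is bounded as well. Extending $\xi$ by zero to negative times and interpolating bounds the intermediate derivatives.

Let $O\subset\mathbb R^m$ be the interior of the reachable set. It is bounded. It is also nonempty, because all sufficiently small values of $\xi^{(m)}$ are admissible near the origin.

The two vector fields $(\xi_2,\dots,\xi_m,F_j(\xi_1))$ have zero divergence, since $m\ge2$. Their forward flows map $O$ into itself and preserve volume, so each image equals $O$ up to a null set. Hence the integral of $\xi_m$ over $O$ is constant along either flow. Differentiating gives
$$\int_OF_0(\xi_1)=\int_OF_1(\xi_1)=0,$$
which contradicts $F_0<F_1$.

Therefore $\xi$ takes arbitrarily large values. Given $M$, mollification yields a smooth function $\xi$ on a compact interval that vanishes near the initial time and satisfies
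$$|\phi_p(\xi)+\phi_q(\xi^{(m)})|\le\tfrac34,\qquad\max|\phi_p(\xi)|>2M.$$

*Rescaling.* Let $\zeta$ be the $(p-1)$-fold integral of $\xi$ from rest, and define
$$z_j(t)=\rho^{c_0+c_1j}\,\zeta^{(j-1)}(\rho^{c_1}t).$$
Then $\dot z_j=z_{j+1}$, $Z(0)=0$, and
$$\sigma_j/\rho=\rho^{(c_0+c_1j)/w_j-1}\,\phi_j(\zeta^{(j-1)}).$$
The exponent of $\rho$ is zero for $j=p,q$ and positive otherwise. For all small $\rho$, we obtain $|s|\le\rho$ while $\max|\sigma_p|>2M\rho$. Since $|\sigma_p|\le5V/4$ and $M$ is arbitrary, (ii) fails. ∎
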